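# Rigidity of the outer $S$-derivative estimate for parametric vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks at how many efficient points the outer estimate for the $S$-derivative of a set-valued gap function can hold. For $m\ge3$ criteria, and with no regularity or convexity of the data, we first prove a dichotomy: either the whole efficient frontier minimizes one weighted sum, or these points form a set of zero Newtonian capacity in $\mathbb R^m$. Next, if the frontier is bounded and lies in no hyperplane, we show that a $\delta$-separated set of such points has at most $\delta^{-(m-2)}\exp\big(c\sqrt{\log(1/\delta)\log\log(1/\delta)}\big)$ elements for small $\delta$. Examples show that the exponent $m-2$ is optimal. Finally, a compact $(m-2)$-dimensional $C^1$ manifold of such points, without boundary and with no open piece in a hyperplane, is a graph over the boundary of a convex body.

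**MSC:** 49K40; 49J52; 90C29; 90C31; 28A75

**Keywords:** Vector equilibrium problem; Set-valued gap function; $S$-derivative; Three-point condition; Newtonian capacity; Radial projection

## 1 Introduction

Sensitivity analysis in vector optimization describes how the efficient frontier moves when a parameter changes. The frontier is a set, so its variation is measured by a derivative of a set-valued mapping. The usual aim is to compare this derivative with that of the mapping of feasible values.

Tanino [1] made the comparison for the contingent derivative, and Li and Li [2] treated vector equilibrium problems through a set-valued gap function. Shi [3] introduced a larger derivative, now called the $S$-derivative, for which Chuong [4] obtained inner and outer estimates. Deng and Zhao [5] carried these over to the gap function $V=\min_CG$ of a parametric vector equilibrium problem. Their Theorem 3.2 gives a sufficient condition for the outer estimate
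$$D^SV(\bar u,a)(u)\subset \min\nolimits_{\operatorname{int}C}D^SG(\bar u,a)(u)\tag{1}$$
in all directions $u$. Their outer estimates for the perturbation and solution mappings are derived from it.

For $u\ne0$ the $S$-derivative equals the contingent derivative. Hence everything that (1) adds to the classical estimate lies in the direction $u=0$, where the $S$-derivative depends on the entire frontier. This suggests a question that we have not found in the literature: *on which frontiers, and at how many of their points, can (1) hold at all?*

We show that for $m\ge3$ criteria the threshold is dimension $m-2$. Unless one weighted sum is minimized by the whole frontier, the points where (1) holds at $u=0$ have zero Newtonian capacity (Theorem 4.1). If the frontier is bounded and lies in no hyperplane, they satisfy a packing bound with exponent $m-2$ and an explicit subpolynomial loss (Theorem 5.1). Every sufficient condition for (1) is subject to the same restrictions.

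The starting point is that (1) implies the three-point condition of the calculus of variations, see Hartman [6]. The closest earlier results that we know concern radial projections [7–9]. Once our Proposition 3.2 is available, Ren's theorem [8, Theorem 1.1] shows that a Borel set satisfying this condition and lying in no hyperplane has Hausdorff dimension at most $m-2$. Such estimates do not distinguish among sets of dimension exactly $m-2$, some of which have positive capacity, and their discretized forms lose a power $\delta^{-\varepsilon}$. We do not use them. We go past the dimension bound by differentiating the Lipschitz cones that (1) produces.

Section 2 collects the definitions, and Sect. 3 gives the geometric meaning of (1). The dichotomy is proved in Sect. 4 and the packing bound in Sect. 5. Section 6 treats the critical dimension and contains the examples of sharpness.

## 2 Preliminaries

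Let $P$, $X$ and $Y=\mathbb R^m$ be Euclidean spaces, with $m\ge3$. We put
$$d=m-1,\qquad k=m-2.$$
Let $C\subset Y$ be a closed, convex, pointed cone with nonempty interior, and let $C^*$ be its dual cone. Closed balls are written $\mathbb B(x,r)$. The contingent cone to $F$ at $a$ is written $T(F,a)$.

**Definition 2.1** For $B\subset Y$, let
$$\min\nolimits_CB=\{a\in B\mid (B-a)\cap(-C)=\{0\}\},$$
$$\min\nolimits_{\operatorname{int}C}B=\{a\in B\mid (B-a)\cap(-\operatorname{int}C)=\emptyset\}.$$
The frontier $\min_CB$ is called *flat* if there is $\lambda\in C^*\setminus\{0\}$ such that each of its points minimizes $\langle\lambda,\cdot\rangle$ on $B$.

**Definition 2.2** ([3, 4]) Let $\Phi$ be a set-valued mapping and $a\in\Phi(\bar u)$. Then $z\in D^S\Phi(\bar u,a)(u)$ if there are $t_n\ge0$, $u_n\to\bar u$ and $z_n\in\Phi(u_n)$ with
$$t_n(u_n-\bar u,\,z_n-a)\to(u,z).$$

If $u\neq0$, then $t_n\to\infty$ and $z_n\to a$, which gives the contingent derivative. We call $\Phi$ *upper Lipschitz* at $\bar u$ if $\Phi(u)\subset\Phi(\bar u)+\mathbb B(0,\kappa|u-\bar u|)$ for some $\kappa$ and all $u$ near $\bar u$.

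Given $f:P\times X\times X\to Y$ and $K:P\to2^X$, the parametric vector equilibrium problem has the solution mapping
$$E(p)=\{x\in K(p)\mid f(p,x,y)\notin-C\setminus\{0\}\ \ \forall y\in K(p)\}.$$
Following [5], put
$$G(p,x)=f(p,x,K(p))\cup\{0\},\qquad V(p,x)=\min\nolimits_CG(p,x),$$
where $V$ is taken to be empty outside $\operatorname{gph}K$. Then $x\in E(p)$ if and only if $0\in V(p,x)$. We write $\bar u=(\bar p,\bar x)$ for a point of $\operatorname{gph}K$.

**Definition 2.3** The $k$-energy of a measure $\mu$ is $I_k(\mu)=\iint|x-y|^{-k}\,d\mu(x)\,d\mu(y)$. A closed subset of $\mathbb R^m$ is *polar*, or has *zero Newtonian capacity*, if it carries no compactly supported probability measure of finite $k$-energy.

Let $\sigma$ be the surface measure on the unit sphere of $\mathbb R^d$, and let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$. We use the following classical facts.

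**Proposition 2.1** ([10, Theorems 8.7, 8.9 and 9.7])

(i) *A measure of finite $k$-energy vanishes on sets of finite $k$-dimensional Hausdorff measure. A closed polar set has Hausdorff dimension at most $k$.*

(ii) *If $\mu$ is a compactly supported probability measure on $\mathbb R^d$ with $I_k(\mu)<\infty$, then $\Pi_\theta\mu$ has a density $\mu_\theta$ for almost every $\theta$, and $\int\|\mu_\theta\|_2^2\,d\sigma(\theta)\le c_dI_k(\mu)$.*

## 3 $S$-derivative of set-valued gap functions in the zero direction

In this section, we turn (1) into a condition on a single frontier. For any $B\subset Y$, put $A=\min_CB$. Let $Z=Z(B)$ be the set of $a\in A$ such that
$$s(b-a)-t(z-a)\notin\operatorname{int}C,\qquad\forall b\in A,\ z\in B,\ s,t\ge0.\tag{2}$$

**Proposition 3.1** *Let $B=G(\bar u)$ and $a\in V(\bar u)$. If (1) holds at $u=0$, then $a\in Z$. The converse is true when $G$ and $V$ are upper Lipschitz at $\bar u$.*

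*Proof* Let $\Phi$ be $G$ or $V$. The choice $u_n=\bar u$ gives
$$\operatorname{cl}\mathbb R_+(\Phi(\bar u)-a)\subset D^S\Phi(\bar u,a)(0).$$
If $\Phi$ is upper Lipschitz, then equality holds: each $z_n\in\Phi(u_n)$ can be replaced by $z_n'\in\Phi(\bar u)$ with $t_n|z_n-z_n'|\le\kappa t_n|u_n-\bar u|\to0$.

Since $D^SV\subset D^SG$, estimate (1) at $u=0$ says exactly that $D^SV(\bar u,a)(0)-D^SG(\bar u,a)(0)$ misses the open set $\operatorname{int}C$. Both assertions follow. $\square$

We say that $F\subset Y$ satisfies the *three-point condition* if
$$\operatorname{span}\{b-a,z-a\}\cap\operatorname{int}C=\emptyset,\qquad\forall a,b,z\in F.\tag{3}$$
Choose orthogonal coordinates $Y=\mathbb R^d\times\mathbb R$ with $(0,1)\in\operatorname{int}C$, and write $q=(\bar q,q_m)$. There is $L>0$ such that
$$q\notin\operatorname{int}C\cup(-\operatorname{int}C)\quad\Longrightarrow\quad|q_m|\le L|\bar q|.\tag{4}$$
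In particular, $A$ is the graph of an $L$-Lipschitz function. The projection of a set to $\mathbb R^d$ is called its *shadow*.

**Proposition 3.2**

(i) *The set $\operatorname{cl}Z$ satisfies (3).*

(ii) *A set satisfying (3) is the graph of an $L$-Lipschitz function $\varphi$ on its shadow $W$. For each $x\in W$ there is a positively homogeneous $L$-Lipschitz function $\psi_x$ on $\mathbb R^d$ such that*
$$\varphi(y)=\varphi(x)+\psi_x(y-x),\qquad\forall y\in W.\tag{5}$$

*Proof* (i) For $a,b,z\in Z$, a vector in the span has the form $\alpha a+\beta b+\gamma z$ with $\alpha+\beta+\gamma=0$. Relabel the points so that $\beta\ge0\ge\gamma$. The vector then equals $\beta(b-a)-|\gamma|(z-a)$, and (2) applies. The property passes to the closure.

(ii) By (3) and (4), the set is such a graph, and the rule
$$s(y-x)\mapsto s(\varphi(y)-\varphi(x))$$
is well defined and $L$-Lipschitz on $\mathbb R_+(W-x)$. Its McShane extension
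$$\psi_x(v)=\inf_{s\ge0,\ y\in W}\big\{s(\varphi(y)-\varphi(x))+L|v-s(y-x)|\big\}$$
is $L$-Lipschitz and positively homogeneous. $\square$

For a smooth frontier of full dimension, the restriction imposed by (2) can be seen directly.

**Proposition 3.3** *If $A$ contains a $C^1$ hypersurface $\Sigma$, then $Z$ lies in every affine tangent hyperplane of $\Sigma$.*

*Proof* Let $a\in Z$, $b\in\Sigma$, $w\in T(\Sigma,b)$ and $\tau\in\mathbb R$. Choose $b_n\in\Sigma$ and $s_n\to\infty$ with $s_n(b_n-b)\to w$. Then
$$s_n(b_n-a)-(s_n-\tau)(b-a)\to w+\tau(b-a).$$
By (2), the subspace $T(\Sigma,b)+\mathbb R(b-a)$ misses $\operatorname{int}C$. It is therefore not all of $Y$, so $b-a\in T(\Sigma,b)$. $\square$

**Example 3.1** Let $X=Y$, $K(p)=\mathbb B(0,1)$ and $f(p,x,y)=y-x$. Each frontier lies on a sphere and contains an open piece of it. A point of a sphere lies on only one tangent hyperplane, so $Z=\emptyset$. Thus (1) fails at $u=0$ at every point of $\operatorname{gph}V$.

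## 4 Rigidity of the outer estimate

In this section, we treat arbitrary frontiers. For a measure $\mu$ on $\mathbb R^d$, define
$$M_\mu(x,\theta)=\sup_{r>0}r^{-k}\mu\{y\mid |\Pi_\theta(y-x)|<r\}.$$
The first lemma is a finite-energy form of the radial projection results of Marstrand [11] and Mattila and Orponen [12]. The second is classical, see [13, Chap. IX]. We include both proofs.

**Lemma 4.1** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ with $I_k(\mu)<\infty$. Then*
$$\iint M_\mu(x,\theta)\,d\sigma(\theta)\,d\mu(x)\le c_dI_k(\mu).\tag{6}$$
*For $\mu$-almost every $x$, the image of $\mu$ under $y\mapsto(y-x)/|y-x|$ is absolutely continuous with respect to $\sigma$.*

*Proof* Up to a constant, $M_\mu(x,\theta)$ is the Hardy–Littlewood maximal function of $\mu_\theta$ at $\Pi_\theta x$. The maximal theorem in $L^2$ gives $\int M_\mu(x,\theta)\,d\mu(x)\le c\|\mu_\theta\|_2^2$. Now (6) follows from Proposition 2.1(ii).

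Fix $x\in\operatorname{supp}\mu$ with $M_\mu(x,\cdot)\in L^1(\sigma)$. Let $\nu$ be the image measure, which is defined because $\mu$ has no atoms. If $y\in\operatorname{supp}\mu$ and the direction of $y-x$ is within $r$ of $\theta$, then $|\Pi_\theta(y-x)|\le r\operatorname{diam}\operatorname{supp}\mu$. Hence
$$\frac{\nu(\mathbb B(\theta,r))}{\sigma(\mathbb B(\theta,r))}\le c'M_\mu(x,\theta),\qquad0<r\le1.$$
The measures having the left side as density converge weakly to $\nu$ as $r\to0$. Therefore $\nu\le c'M_\mu(x,\cdot)\,\sigma$. $\square$

**Lemma 4.2** *For any $W\subset\mathbb R^d$, the points $y\in W$ with $T(W,y)\ne\mathbb R^d$ are covered by countably many Lipschitz hypersurfaces.*

*Proof* For such a point there are a rational vector $v\ne0$ and a rational $r\in(0,1)$ with
$$\langle y'-y,v\rangle\le(1-r)|y'-y||v|,\qquad\forall y'\in W\cap\mathbb B(y,r).$$
Split the points having given $v$ and $r$ into countably many sets of diameter less than $r$. Within one of these sets the inequality applies in both orders. All differences thus make an angle bounded away from zero with $\mathbb Rv$, so the set lies in a Lipschitz graph over $v^\perp$. $\square$

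**Theorem 4.1** *Let $B\subset\mathbb R^m$ be any set. Then either $\min_CB$ is flat or $\operatorname{cl}Z(B)$ is polar.*

*Proof* Suppose that a compact set $F\subset\operatorname{cl}Z$ carries a probability measure of finite $k$-energy. Write $F$ as the graph of $\varphi$ over $W$, as in Proposition 3.2. The projection $F\to W$ is bi-Lipschitz, so $W$ carries a probability measure $\mu$ of finite $k$-energy.

By Lemma 4.1, choose $x\in W$ from which the radial image of $\mu$ is absolutely continuous. By Rademacher's theorem and homogeneity, the points where $\psi_x$ is not differentiable form a cone whose trace on the unit sphere is $\sigma$-null. So $\psi_x$ is differentiable at $y-x$ for $\mu$-almost every $y$. Also $T(W,y)=\mathbb R^d$ for $\mu$-almost every $y$, by Lemma 4.2 and Proposition 2.1(i).

Choose $y$ with both properties and put $a=(y,\varphi(y))$. By (5),
$$H:=T(F,a)=\{(v,\langle\nabla\psi_x(y-x),v\rangle)\mid v\in\mathbb R^d\}.$$
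This hyperplane misses $\operatorname{int}C$, by (3). Hence $H=\lambda^\perp$ for some $\lambda\in C^*\setminus\{0\}$, and
$$H+\operatorname{int}C=\{q\mid\langle\lambda,q\rangle>0\}.$$

Condition (2) remains true for $a\in\operatorname{cl}Z$, $b\in\operatorname{cl}A$ and $z\in\operatorname{cl}B$. Since $F\subset\operatorname{cl}A\subset\operatorname{cl}B$, either of its two terms may be replaced by any element of $T(F,a)$. Thus
$$w-(z-a)\notin\operatorname{int}C,\qquad(b-a)-w\notin\operatorname{int}C$$
for all $w\in H$, $b\in A$ and $z\in B$. It follows that $\langle\lambda,b\rangle\le\langle\lambda,a\rangle\le\langle\lambda,z\rangle$. So $A$ is flat. $\square$

**Corollary 4.1** *Let $f$ and $K$ be arbitrary and let $\bar u\in\operatorname{gph}K$.*

(i) *If $V(\bar u)$ is not flat, the points $a\in V(\bar u)$ where (1) holds at $u=0$ lie in a closed polar set.*

(ii) *Suppose that $G$ and $V$ are upper Lipschitz at $\bar u$ and that $\operatorname{cl}V(\bar u)$ is not polar, as happens when its Hausdorff dimension exceeds $m-2$. Then (1) holds at $u=0$ for every $a\in V(\bar u)$ if and only if $V(\bar u)$ is flat.*

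*Proof* Combine Proposition 3.1 and Theorem 4.1. For the sufficiency in (ii), a common weight $\lambda$ is nonpositive on the vectors in (2), so $Z=A$. $\square$

**Corollary 4.2** *Let $f(p,x,y)=h(p,y)-h(p,x)$. Let $E_0$ be the set of $x\in E(\bar p)$ for which (1) holds with $\bar u=(\bar p,x)$, $a=0$ and $u=0$. Then either $h(\bar p,E_0)$ has polar closure, or there is one $\lambda\in C^*\setminus\{0\}$ such that every point of $E(\bar p)$ minimizes $\langle\lambda,h(\bar p,\cdot)\rangle$ on $K(\bar p)$.*

*Proof* Put $B=h(\bar p,K(\bar p))$. For $x\in K(\bar p)$ we have $G(\bar p,x)=B-h(\bar p,x)$. Hence $h(\bar p,E_0)\subset Z(B)$ by Proposition 3.1, and Theorem 4.1 applies. $\square$

## 5 A packing bound for the outer estimate

Every finite set is polar, so Theorem 4.1 says nothing about discrete problems. In this section, we prove a bound that covers them as well. After a change of scale, a bounded frontier lying in no hyperplane satisfies
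$$\operatorname{diam}A\le1,\qquad\sup_{a,b\in A}\langle w,b-a\rangle\ge\eta|w|\quad\forall w\in Y\tag{7}$$
for some $\eta>0$. The shadow of $Z$ is denoted by $W$, and $Z$ is the graph of $\varphi$.

The first lemma shows that, locally, secants of $Z$ which are close to one hyperplane must avoid a direction. Put
$$L'=3\sqrt d\,L,\qquad c_0=\frac{\eta}{24(L+L')}.$$

**Lemma 5.1** *Assume (7). Let $\ell$ be a linear function on $\mathbb R^d$ with $|\ell|\le L'$, and let $W'\subset W$ have diameter at most $c_0$. There is a unit vector $v$ such that, for $y,y'\in W'$,*
$$|\varphi(y')-\varphi(y)-\ell(y'-y)|\le\tfrac\eta6|y'-y|\quad\Longrightarrow\quad|\Pi_v(y'-y)|\ge c_0|y'-y|.$$

*Proof* Put $\Lambda(q)=q_m-\ell(\bar q)$ and fix $a_0\in Z$ over $W'$. Since $|\Lambda|\ge1$, there is $b\in A$ such that $w=b-a_0$ satisfies $|\Lambda(w)|\ge\eta/3$. By (4), $\bar w\ne0$. Take $v=\bar w/|\bar w|$.

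Suppose that the implication fails for $y,y'$, labelled so that $\langle y'-y,v\rangle\ge0$. The direction of $y'-y$ is then within $\sqrt2c_0$ of $v$. Let $a,a'\in Z$ lie over $y,y'$, and put
$$q=\frac{|\bar w|}{|y'-y|}(a'-a)-(b-a).$$
Since $|\bar w|\le1$, we have $|\bar q|\le(\sqrt2+1)c_0$. By (2), neither $q$ nor $-q$ lies in $\operatorname{int}C$. So (4) gives
$$|\Lambda(q)|\le(L+L')|\bar q|\le(\sqrt2+1)\eta/24.$$
On the other hand,
$$|\Lambda(q)|\ge|\Lambda(w)|-|\Lambda(a-a_0)|-\eta/6\ge\eta/3-\eta/24-\eta/6=3\eta/24,$$
a contradiction. $\square$

The second lemma is a dyadic form of the corona decomposition of David and Semmes [14], combined with Carleson's embedding argument. Dyadic cubes are half-open. A cube $Q$ of generation $i$ has side $l(Q)=2^{-i}$ and volume $|Q|$.

**Lemma 5.2** *Let $g:\mathbb R^k\to\mathbb R$ be $L$-Lipschitz, and let $p_Q$ be the mean of $\nabla g$ on $Q$. Let $\beta>0$ and $1\le i_0<n$, and let $\mathcal D$ consist of the dyadic cubes in $[-2,2)^k$ of generations $i_0,\dots,n$. There is a family $\mathcal T\subset\mathcal D$, containing the generations $i_0$ and $n$, with the following properties.*

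(i) *If $Q\in\mathcal D\setminus\mathcal T$ and $R$ is the smallest cube of $\mathcal T$ containing $Q$, then the oscillation of $g-\langle p_R,\cdot\rangle$ on $\operatorname{cl}Q$ is at most $\beta\,l(Q)$.*

(ii) *For every finite measure $\nu$,*
$$\sum_{Q\in\mathcal T}\nu(Q)\le c(k,L,\beta)\int_{[-2,2)^k}\max_{\xi\in Q\in\mathcal D}\frac{\nu(Q)}{|Q|}\,d\xi.$$

*Proof* Start with generation $i_0$. Proceed through the later generations, and *select* a cube $Q$ for $\mathcal T$ whenever the bound in (i) fails relative to the smallest cube $\hat Q\supsetneq Q$ already in $\mathcal T$. At the end, add generation $n$. This gives (i).

Let $\mathbb E_i$ denote averaging over the cubes of generation $i$. There is $j=j(k,L,\beta)$ such that every selected cube $Q$ of generation $i$ satisfies
$$|Q|\le j\int_Q|\mathbb E_{i+j}\nabla g-p_{\hat Q}|^2.\tag{8}$$
Indeed, otherwise rescaling gives $2L$-Lipschitz functions $g_j$ on $[0,1]^k$ with $g_j(0)=0$, oscillation greater than $\beta$, and $\|\mathbb E_j\nabla g_j\|_2\to0$. A subsequence converges uniformly. The gradient of the limit has mean zero on every dyadic cube, so the limit is constant, which is impossible.

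For a dyadic cube $Q'$ of generation $i'$, put $\Delta_{Q'}=1_{Q'}(\mathbb E_{i'+1}-\mathbb E_{i'})\nabla g$. These functions are orthogonal, and $\sum_{Q'\subset R}\|\Delta_{Q'}\|_2^2\le L^2|R|$. The integral in (8) equals
$$|p_Q-p_{\hat Q}|^2|Q|+\sum_{Q'\subset Q,\ l(Q')>2^{-j}l(Q)}\|\Delta_{Q'}\|_2^2.\tag{9}$$

Fix $R\in\mathcal T$ and sum (9) over the selected cubes $Q\subsetneq R$. The second terms contribute at most $jL^2|R|$, since each $Q'$ occurs at most $j$ times.

For the first terms, group the cubes by $R'=\hat Q$. Let $u_{R'}$ be the sum of $\Delta_{Q'}$ over those $Q'\in\mathcal D$ for which $R'$ is the smallest cube of $\mathcal T$ containing $Q'$. The cubes $Q$ in the group are disjoint, and $u_{R'}=p_Q-p_{R'}$ on each of them. Different functions $u_{R'}$ use disjoint sets of the $\Delta_{Q'}$. So the first terms contribute at most $L^2|R|$. Consequently,
$$\sum_{Q\in\mathcal T,\ Q\subset R}|Q|\le\big(2+j(j+1)L^2\big)|R|.$$
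For $\tau>0$, apply this to the maximal cubes of $\{Q\in\mathcal T\mid\nu(Q)>\tau|Q|\}$. Integrating over $\tau$ gives (ii). $\square$

**Theorem 5.1** *Assume (7). There is $c=c(m,C,\eta)$ such that every $\delta$-separated set $F\subset Z$ satisfies*
$$\#F\le\varepsilon^{-c/\varepsilon}\,\delta^{-(m-2)-\varepsilon},\qquad0<\delta\le1,\quad0<\varepsilon\le\tfrac12.\tag{10}$$
*In particular, for $\delta\le e^{-9}$ and a larger such constant,*
$$\#F\le\delta^{-(m-2)}\exp\Big(c\sqrt{\log(1/\delta)\log\log(1/\delta)}\Big).\tag{11}$$

*Proof* All constants below depend only on $m$, $C$ and $\eta$. After dividing $\delta$ by $\sqrt{1+L^2}$, we may assume that the shadow $W_0$ of $F$ is $\delta$-separated and nonempty. Put $s=k+\varepsilon$.

*Step 1: an extremal ball.* Let $\Theta$ be the maximum of
$$(\delta/r)^s\,\#(W_0\cap\mathbb B(y,r)),\qquad y\in W_0,\quad\delta\le r\le1.$$
Since $\#F\le\Theta\delta^{-s}$, it is enough to bound $\Theta$.

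Take a maximizing ball and dilate $Y$ so that its radius becomes $1$. We keep the name $\varphi$ for the rescaled function. Lemma 5.1 remains applicable, because its implication is scale invariant and the dilation factor is at least $1$. The points of $W_0$ in the ball become a $\rho$-separated set $W_1$ with $\#W_1=\Theta\rho^{-s}$. By maximality, the uniform probability measure $\mu$ on $W_1$ satisfies
$$\mu(\mathbb B(y,r))\le r^s,\qquad y\in W_1,\quad r\ge\rho.\tag{12}$$
Define $n$ by $2^{-n}\le\rho<2^{1-n}$. Constants $\beta$ and $i_0\ge1$ will be fixed in Step 3. If $n\le i_0$, then $\Theta$ is bounded, so assume $n>i_0$.

*Step 2: a base point.* Let $\tilde\mu$ be the convolution of $\mu$ with the uniform probability measure on $\mathbb B(0,\rho)$. By (12) and $s\le d$, we have $\tilde\mu(\mathbb B(y,r))\le cr^s$ for all $y$ and $r$. Hence $I_k(\tilde\mu)\le c/\varepsilon$. By (6), there is a point $\tilde x$, within $\rho$ of some $x\in W_1$, such that
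$$\int M_{\tilde\mu}(\tilde x,\theta)\,d\sigma(\theta)\le c/\varepsilon.$$
Translate so that $x=0$ and $\varphi(0)=0$. Then
$$\mu\{y\mid|\Pi_\theta y|<r\}\le(3r)^kM_{\tilde\mu}(\tilde x,\theta),\qquad r\ge\rho.\tag{13}$$

By (12), the points with $|y|>1/2$ have mass at least $1/2$. After a signed permutation of the coordinates, the set $W_2$ of those which also satisfy $y_d=|y|_\infty$ has mass at least $1/(4d)$. Write its points as
$$y=t(\xi,1),\qquad\xi\in[-1,1]^k,\quad1/(2\sqrt d)\le t\le2.$$
The coordinates $(\xi,t)$ are bi-Lipschitz, with a constant depending only on $d$. By (5), $\varphi(y)=t\,g(\xi)$, where $g(\xi)=\psi_0(\xi,1)$ is $L$-Lipschitz.

Apply Lemma 5.2 to $g$, and let $\nu$ be the image of $\mu|_{W_2}$ under $y\mapsto\xi$. For $\xi\in Q\in\mathcal D$, estimate (13) gives
$$\nu(Q)/|Q|\le cM_{\tilde\mu}\big(\tilde x,(\xi,1)/|(\xi,1)|\big).$$
Therefore $\sum_{Q\in\mathcal T}\nu(Q)\le c/\varepsilon$. By Markov's inequality, there are an integer $J\le c/\varepsilon$ and a set $W_3\subset W_2$ of mass at least $1/(8d)$ such that, for each point of $W_3$, the coordinate $\xi$ lies in at most $J$ cubes of $\mathcal T$. Call the list $i_0<i_1<\dots<n$ of their generations the *pattern* of the point.

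*Step 3: points with one pattern.* Fix a pattern and consider only points of $W_3$ having it. A *box* is a dyadic cube in the coordinates $(\xi,t)$. We claim that the points in one box of generation $i_j$ meet at most
$$c_1\,2^{k(i_{j+1}-i_j)}\tag{14}$$
boxes of generation $i_{j+1}$, for a constant $c_1\ge1$.

Let $R\in\mathcal T$ be the $\xi$-face of the box, and let $\xi_0$ be the coordinate of one of its points. Define the linear function $\ell$ by
$$\ell(t(\xi,1))=t\big(g(\xi_0)+\langle p_R,\xi-\xi_0\rangle\big).$$
Since $|g(\xi_0)|\le L\sqrt d$ and $|p_R|\le L$, we have $|\ell|\le L'$. Moreover, $\varphi(y)-\ell(y)=t\,\omega(\xi)$, where
$$\omega(\xi)=g(\xi)-g(\xi_0)-\langle p_R,\xi-\xi_0\rangle,\qquad|\omega|\le2L\sqrt k\,2^{-i_0}\ \text{ on }R.$$

Split the box into its $2^d$ children. In one child, choose a maximal set of points whose mutual distances, in the maximum norm of $(\xi,t)$, exceed $2^{-i_{j+1}}$. Let $y,y'$ be two chosen points at distance $D$, and take $i$ with $D\le2^{-i}<2D$. Then $i_j<i<i_{j+1}$.

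The cubes of generation $i$ containing $\xi$ and $\xi'$ therefore satisfy Lemma 5.2(i) with the same $R$, and their closures meet. Hence $|\omega(\xi')-\omega(\xi)|\le4\beta D$, and
$$|\varphi(y')-\varphi(y)-\ell(y'-y)|\le\big(8\beta+2L\sqrt k\,2^{-i_0}\big)D.$$
Fix $\beta$ small and $i_0$ large so that the right side is at most $\frac\eta6|y'-y|$, and so that the points in any box of generation $i_0$ form a set of diameter at most $c_0$. These choices depend only on $d$, $L$ and $\eta$.

By Lemma 5.1, some $\Pi_v$ maps the chosen points injectively to a $c^{-1}2^{-i_{j+1}}$-separated subset of a $k$-dimensional ball of radius $c\,2^{-i_j}$. So there are at most $c\,2^{k(i_{j+1}-i_j)}$ chosen points. Every other point in the child is within $2^{-i_{j+1}}$ of a chosen one, which proves (14).

*Step 4: counting.* There are boundedly many relevant boxes of generation $i_0$, and a box of generation $n$ contains boundedly many points. By (14), each pattern belongs to at most $c\,c_1^J2^{kn}$ points. The number of patterns is at most
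$$\sum_{j\le J}\binom nj\le(2/\varepsilon)^J(1+\varepsilon/2)^n\le(2/\varepsilon)^J2^{\varepsilon n}.$$
It follows that
$$\Theta\rho^{-s}\le8d\,\#W_3\le c\,(2c_1/\varepsilon)^J2^{sn}.$$
Since $2^n\rho<2$ and $J\le c/\varepsilon$, this proves (10). For (11), take $\varepsilon^2=\log\log(1/\delta)/\log(1/\delta)$. $\square$

## 6 Frontiers of the critical dimension

In this section, we show that the exponent $m-2$ cannot be lowered, and we examine smooth frontiers that attain it. The first example is polyhedral.

**Example 6.1** Let $C=\mathbb R^m_+$ and $\lambda_i(z)=\sum_{j\ne i}z_j$ for $i=1,2,3$. Put
$$B=\{z\mid\lambda_i(z)\ge0,\ i=1,2,3\}.$$
A point of $B$ at which two of the $\lambda_i$ vanish is efficient, because their sum has positive coefficients. If no constraint other than $\lambda_i$ is active, then $z_i$ can be decreased. So $A$ consists of the points of $B$ where at least two of the $\lambda_i$ vanish.

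The $\lambda_i$ are linearly independent, so $A$ has dimension $m-2$ and lies in no hyperplane. Any two points of $A$ share a vanishing $\lambda_i$, which is nonpositive on the corresponding vectors in (2). Hence $Z=A$.

The second example is curved, and (1) holds in every direction. It rests on the classical fact that smooth data on a sphere satisfy the three-point condition, compare [6].

**Example 6.2** For this example, choose coordinates in which $\mathbb R^d\times\{0\}$ meets $C$ only at $0$. Let $\Sigma$ be the graph of $\varphi(y)=\kappa y_1^2/2$ over the unit sphere of $\mathbb R^d$, with $\kappa>0$. It is a connected analytic manifold of dimension $m-2$ that lies in no hyperplane.

Three distinct points of the sphere lie on a circle of some radius $r\le1$. Along this circle, the first two angular derivatives of $\varphi$ are bounded by $\kappa r$ and $2\kappa r$. The affine interpolant of $\varphi$ at the three points has the form $\alpha+\gamma r\cos(\theta-\theta_0)$, where $\gamma\ge0$ is its slope. By Rolle's theorem, the derivative of the interpolation error has at least three zeros.

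If $\gamma>3\kappa$, these zeros lie in the two arcs where $|\sin(\theta-\theta_0)|\le1/3$. On each arc the derivative is strictly monotone, which is a contradiction. So $\gamma\le3\kappa$. For small $\kappa$, it follows that $\Sigma$ satisfies (3) and $\min_C\Sigma=\Sigma$.

Now take $X=Y$, $K(p)=\Sigma$ and $f(p,x,y)=y-x$. Both $G$ and $V$ are upper Lipschitz at each point of $\operatorname{gph}K$. By Proposition 3.1, (1) holds at $u=0$ at every point of $\operatorname{gph}V$. In a nonzero direction in which $D^SV$ is nonempty, $D^SG$ is a translate of a tangent space of $\Sigma$, and all its points are weakly minimal. Thus (1) holds in every direction.

These frontiers have positive $(m-2)$-dimensional measure and contain $\delta$-separated sets of size at least $c\,\delta^{-(m-2)}$. So the exponent in Theorems 4.1 and 5.1 is optimal.

The convexity of the sphere in Example 6.2 is forced. The proof adapts the trisecant lemma of projective geometry. We return to the coordinates of Sect. 3.

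**Theorem 6.1** *Let $\Sigma\subset Z$ be a nonempty embedded $C^1$ manifold of dimension $m-2$ without boundary. Assume that no nonempty open subset of $\Sigma$ lies in a hyperplane. Then no line meets the shadow $W$ of $\Sigma$ transversally at three points. If $\Sigma$ is compact, then $W$ is the boundary of a convex body in $\mathbb R^{m-1}$.*

*Proof* The projection $\Sigma\to W$ is bi-Lipschitz, so $W$ is a $C^1$ hypersurface. By (3), three points of $\Sigma$ with collinear shadows are collinear.

Suppose that a line meets $W$ transversally at three points, two of which are the shadows of $a$ and $b_0$. There is a connected neighborhood $U$ of $b_0$ in $\Sigma$ such that, for $b\in U$, the line through $\bar a$ and $\bar b$ is transversal at $\bar a$ and meets $W$ at a third point $\bar z$. Let $z\in\Sigma$ lie over $\bar z$.

Keep $z$ fixed and let $b'\in\Sigma$ vary near $b$. Transversality at $\bar a$ and the implicit function theorem give a nonvanishing $C^1$ function $\tau$ such that
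$$z+\tau(b')(b'-z)\in\Sigma,\qquad z+\tau(b)(b-z)=a.$$
Differentiating at $b$ yields
$$T(\Sigma,b)\subset T(\Sigma,a)+\mathbb R(b-a),\qquad\forall b\in U.$$
Consider the class of $b-a$ in the plane $Y/T(\Sigma,a)$. It is nonzero by transversality, and its derivative with respect to $b$ is parallel to it. Its direction is therefore constant on $U$. This puts $U$ in a hyperplane, contrary to the assumption.

Now let $\Sigma$ be compact. By the Jordan–Brouwer theorem, a component $W_1$ of $W$ is the common boundary of a bounded domain $\Omega$ and its exterior. By Sard's theorem, almost every line through a given point outside $W$ is transversal to $W$. Such a line meets $W$ at most twice.

If $\operatorname{cl}\Omega$ were not convex, an open set of lines through some point of $\Omega\setminus W$ would meet $W_1$ at least four times. So $\operatorname{cl}\Omega$ is convex.

Finally, suppose that $y\in W\setminus W_1$. Choose $x\in\Omega\setminus W$ outside the tangent hyperplane of $W$ at $y$. An open set of lines through $x$ meets $W$ near $y$, and each of these lines also meets $W_1$ twice. This contradiction shows that $W=W_1$. $\square$

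## 7 Conclusion

We have shown that the outer $S$-derivative estimate is a global restriction on the efficient frontier. For $m\ge3$ criteria, either one weighted sum is minimized by the whole frontier, or the estimate in the zero direction holds only on a polar set. On bounded frontiers lying in no hyperplane, that set obeys the packing bound (11), whose exponent $m-2$ is attained. We do not know whether the exponential factor in (11) can be replaced by a constant.
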